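# Approximating Minimum Linear Ordering for Sums of Symmetric Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Minimum Linear Ordering Problem (MLOP) on $n$ elements when the cost is given as a sum of symmetric submodular terms, each depending on at most $r$ elements. Minimum Linear Arrangement is the case $r=2$. We show that, up to logarithmic factors, the problem is no harder than finding sparse cuts of a single term: an $\alpha$-approximation for sparsest cut with arbitrary demands in each term yields a randomized $O(\alpha\log^2 r\sqrt{\log n})$-approximation for the sum. With a value oracle for each term, we obtain the ratio $O((\sqrt r+\sqrt{\log n})\log^2 r)$, improving on $O(r\sqrt{\log n})$. Polynomially many value queries cannot achieve $o(\sqrt{r/\log n})$.

These results rest on a sandwich theorem. For every metric, a symmetric submodular function on $r$ elements lies between a graph cut function and a hypergraph cut function whose costs in that metric are within a factor $O(\log^2 r)$. As a further consequence, the approximate max-flow min-cut theorem extends to networks built from arbitrary symmetric submodular functions.

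## 1 Introduction

The Minimum Linear Ordering Problem (MLOP) was introduced by Iwata, Tetali, and Tripathi [18]. Its input is a function $f:2^V\to\mathbb R_+$ with $|V|=n$. One seeks a bijection $\sigma:V\to\{1,\dots,n\}$ minimizing $\sum_i f(S_i)$, where $S_i=\{v\mid\sigma(v)\ge i\}$.

They gave constant factor algorithms for supermodular and for monotone submodular costs. For symmetric submodular costs they gave only a lower bound of 2. Two extremes are now much better understood. For the cut function of a graph, the problem is Minimum Linear Arrangement (MLA) and has an $O(\sqrt{\log n})$-approximation [5]. For an arbitrary nonnegative submodular function given by a value oracle, the best ratio is $\Theta(\sqrt{n/\log n})$ [1].

This paper asks what accounts for the distance between these two bounds. We consider costs of the form
$$f(S)=\sum_{j=1}^m f_j(S\cap V_j),\tag{1}$$
where each *term* $f_j$ is symmetric submodular on a set $V_j\subseteq V$ of size at most $r$, and $2\le r\le n$. Such a cost could be hard because a term is hard, or because of the way the terms interact. We show that the interaction contributes only a polylogarithmic factor, whatever the terms are.

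### 1.1 Results and Techniques

All graphs and hypergraphs have nonnegative weights. A set $S$ *splits* a set $P$ if both $P\cap S$ and $P\setminus S$ are nonempty. For a hypergraph $H$ with weights $H_P$ and a pseudometric $d$, put
$$H(S)=\sum_{P\text{ split by }S}H_P,\qquad \langle H,d\rangle=\sum_P H_P\operatorname{diam}_d(P).$$
The same notation applies to graphs. Inequalities between set functions are meant on every set.

An *$\alpha$-cut oracle* for a function $g$ receives a nonzero demand graph $D$. It returns a set $S$ with $D(S)>0$ whose ratio $g(S)/D(S)$ is at most $\alpha$ times the minimum. Exhaustive search gives $\alpha=1$.

Our first result is structural.

**Theorem 1.** *Let $g$ be a symmetric submodular function on at most $r$ elements, and let $d$ be a pseudometric on them. There are a graph $G$ and a hypergraph $H$ on the same elements such that*
$$G\le g\le H\qquad\text{and}\qquad \langle H,d\rangle\le O(\log^2 r)\,\langle G,d\rangle .$$
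*With an $\alpha$-cut oracle, one can compute in polynomial time a graph $G$ for which such an $H$ exists with the factor $O(\alpha\log^2 r)$.*

The dependence on $d$ is essential, since no single graph or hypergraph need approximate $g$ within a polylogarithmic factor [13, 7]. In the proof we separate distant pairs greedily, one distance scale at a time. The cuts found give $H$, and the demand graphs on which the greedy algorithm paid most give $G$. In applications, $G$ supplies a lower bound on the optimum and $H$ is used to analyze the rounding.

**Theorem 2.** *Given an $\alpha$-cut oracle for each term in (1), a randomized polynomial-time algorithm approximates MLOP within $O(\alpha\log^2 r\sqrt{\log n})$.*

The algorithm relaxes orderings to tournaments and tournaments to vectors. It generates the objective of the relaxation by calls to Theorem 1.

Theorem 2 shows that the polynomial lower bound for symmetric costs does not extend from value queries to communication. Suppose that $m$ parties with unlimited computing power each hold one term, of any arity. Each can answer cut queries exactly. Hence polynomially many bits of communication suffice for an $O(\log^{5/2}n)$-approximation.

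With value oracles alone, we determine the ratio for every $r$ up to a factor $O(\log^2 r\sqrt{\log n})$.

**Theorem 3.** *Given a value oracle for each term in (1), a randomized polynomial-time algorithm approximates MLOP within $O((\sqrt r+\sqrt{\log n})\log^2 r)$. Every randomized algorithm making $n^{O(1)}$ value queries has ratio $\Omega(\sqrt{r/\log n})$.*

Finally, Theorem 1 extends the theory of multicommodity flows to sums of the form (1).

**Theorem 4.** *Let $f$ be as in (1), let $D$ be a nonzero demand graph, and let $\phi=\min_{D(S)>0} f(S)/D(S)$.*

*(a) There are graphs $G_j\le f_j$ on $V_j$ such that the demands $\lambda D$ can be routed within the capacities $\sum_jG_j$, for some $\lambda\ge\phi/O(\log^2r\log n)$. No such graphs allow $\lambda>\phi$.*

*(b) Given $\alpha$-cut oracles for the terms, there is a randomized polynomial-time $O(\alpha\log^2r\log n)$-cut oracle for $f$.*

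*(c) With the same oracles, the path-width $\min_\sigma\max_i f(S_i)$ has a randomized polynomial-time $O(\alpha\log^2r\log^2n)$-approximation.*

All four theorems concern symmetric terms. Section 5.2 shows that the directed analogue of Theorem 1 is false.

### 1.2 Prior Work

**Linear ordering.** The monotone case of MLOP was studied further by Farhadi et al. [14]. The bound $\Theta(\sqrt{n/\log n})$ is due to Abboud and Schwartz [1]. Svitkina and Fleischer [24] had obtained the same bound for submodular sparsest cut, and Section 4 adapts their sampling and hiding arguments.

For MLA, the ratio $O(\sqrt{\log n}\log\log n)$ of [10, 15] was improved to $O(\sqrt{\log n})$ in [5], using tournaments and Min UnCut. Section 3 follows that route. The pivoting step in Lemma 4 goes back to Ambühl and Mastrolilli [4] in scheduling and to Ailon, Charikar, and Newman [3] in ranking. Bonnet [8] showed that every constant ratio is NP-hard for MLA.

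**Sums of submodular functions.** Functions of the form (1) are also known as submodular hypergraphs. Cheeger inequalities for them appear in [20, 25]. Devanur et al. [13] showed that each term can be approximated by a graph within a factor $O(r)$, and that this is tight. Combined with [5], this gives the ratio $O(r\sqrt{\log n})$, the best earlier bound in terms of $r$ that we know. Approximation by a hypergraph must sometimes lose $r^{1/3-o(1)}$ [7].

The flow-cut theorems of [19, 21] were extended to polymatroidal networks by Chekuri et al. [11]. Chen, Orecchia, and Tani [12] obtained an $O(\sqrt{\log n})$-approximation for ratio cuts with polymatroidal terms. Those terms are built from monotone functions in a prescribed way, whereas we allow arbitrary symmetric terms.

**Complexity measures.** Razborov [23] proved that submodular complexity measures of Boolean functions are at most linear in the number of variables. Inequality (3) below is a form of his result. Lemma 2 refines it by recording where the cost is incurred.

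### 1.3 Preliminaries

A function $g$ on the subsets of $U$ is submodular if $g(X)+g(Y)\ge g(X\cap Y)+g(X\cup Y)$ for all $X,Y$, and symmetric if $g(X)=g(U\setminus X)$ for all $X$. Throughout, $g(\emptyset)=0$. A symmetric submodular function is then nonnegative and subadditive.

In algorithmic statements, the terms take integer values and can be evaluated, and all other data are rational. Running times are polynomial in $n$, $m$, and the bit length of the numbers. Randomized guarantees hold with high probability. We write OPT for the optimal value of MLOP.

## 2 The Sandwich Theorem

In this section we prove Theorem 1. Fix a symmetric submodular function $g$ on $U$ with $|U|\le r$, a pseudometric $d$, and an $\alpha$-cut oracle.

### 2.1 Greedy Algorithm

The algorithm maintains a partition of $U$ into *cells*, starting from $\{U\}$. It runs in phases until every cell has diameter zero.

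Let $\Delta_i$ be the largest diameter of a cell at the start of phase $i$. The phase repeats the following step.

> Let $D$ be the unit-weight graph of all pairs that lie in a common cell and have distance greater than $\Delta_i/2$. If $D$ is empty, end the phase. Otherwise obtain a set $S$ from the oracle, record the *price* $\rho=g(S)/D(S)$, and divide every cell along $S$.

Every call increases the number of cells, so there are fewer than $r$ calls and fewer than $r$ phases. Also $\Delta_{i+1}\le\Delta_i/2$.

Let $|D|$ denote the number of edges of $D$. Among the calls of phase $i$, take one that maximizes $\rho|D|$, and put
$$M_i=\rho|D|,\qquad G_i=(\rho/\alpha)D.$$
Let $\Lambda=\max_iM_i\Delta_i$. If there is no phase or $\Lambda=0$, output $G=0$. Otherwise output
$$G=\frac1\kappa\sum_{i\in I}G_i,\qquad\text{where } I=\{i\mid M_i\Delta_i\ge\Lambda/r\},\quad \kappa=\lceil3\log_2r\rceil+2 .$$

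### 2.2 Analysis

In a graph one can delete the edges of a cut. The first lemma provides a substitute for this operation. For $A\subseteq U$ and $X\subseteq A$, define
$$g^A(X)=\tfrac12\big[g(X)+g(A\setminus X)-g(A)\big].$$
This function is symmetric submodular on $A$ and vanishes on $\emptyset$.

**Lemma 1.** *Let $B=U\setminus A$. For every $T\subseteq U$,*
$$g^A(T\cap A)+g^B(T\cap B)\ \le\ g(T)\ \le\ g^A(T\cap A)+g^B(T\cap B)+g(A).$$

*Proof.* Let $\Sigma$ be the sum of $g$ over the four sets $A\cap T$, $A\setminus T$, $B\cap T$, $B\setminus T$. Since $g(A)=g(B)$, the left-hand side equals $\Sigma/2-g(A)$.

By symmetry and submodularity,
$$g(A\cap T)+g(B\setminus T)=g(A\cap T)+g(A\cup T)\le g(A)+g(T).$$
The same holds with $A$ and $B$ exchanged. Thus $\Sigma/2\le g(A)+g(T)$, which is the first inequality. Subadditivity gives $2g(T)=g(T)+g(U\setminus T)\le\Sigma$, which is the second. ∎

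Repeating this operation produces a hypergraph above $g$.

**Lemma 2.** *Let $S_1,\dots,S_q\subseteq U$, and let $\Pi_t$ be the partition of $U$ generated by $S_1,\dots,S_t$. There is a hypergraph $H=H_1+\dots+H_q+H_\infty\ge g$ with the following properties. The edges of $H_t$ are cells of $\Pi_{t-1}$, and their total weight is at most $g(S_t)$. The edges of $H_\infty$ are cells of $\Pi_q$.*

*Proof.* We maintain a symmetric submodular function $g_P$ on each cell $P\in\Pi_t$ such that, for all $T$,
$$\sum_{P\in\Pi_t}g_P(T\cap P)\le g(T)\le\sum_{P\in\Pi_t}g_P(T\cap P)+\sum_{s\le t}H_s(T).\tag{2}$$
For $t=0$ take $g_U=g$.

To pass from $t-1$ to $t$, give each $P\in\Pi_{t-1}$ the weight $g_P(S_t\cap P)$ in $H_t$. By the first inequality of (2), these weights sum to at most $g(S_t)$. If $S_t$ splits $P$, apply Lemma 1 to $g_P$ with $A=S_t\cap P$, and assign the two resulting functions to the two new cells.

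Lemma 1 preserves the first inequality of (2). For the second, it shows that replacing $g_P$ loses at most $g_P(S_t\cap P)$. Nothing is lost unless $T$ splits $P$, since otherwise $g_P(T\cap P)=0$. The total loss is therefore at most $H_t(T)$.

Finally, give each $P\in\Pi_q$ the weight $\max_Xg_P(X)$ in $H_\infty$. ∎

In particular,
$$g(T)\le\sum_{t=1}^qg(S_t)\qquad\text{whenever $T$ is a union of cells of }\Pi_q.\tag{3}$$

*Proof of Theorem 1.* Apply Lemma 2 to the sets returned by the oracle, in order. The final cells have diameter zero, so $\langle H_\infty,d\rangle=0$.

A call in phase $i$ has $g(S)=\rho D(S)\le M_i\,D(S)/|D|$, and it decreases $|D|$ by $D(S)$. Comparing with the harmonic series, the values $g(S)$ in this phase sum to at most $(1+2\ln r)M_i$. The corresponding hyperedges have diameter at most $\Delta_i$. Hence
$$\langle H,d\rangle\le(1+2\ln r)\sum_iM_i\Delta_i.\tag{4}$$
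This settles the case in which the algorithm outputs $G=0$, so assume $\Lambda>0$.

The phases outside $I$ contribute at most $\Lambda$ to the sum in (4), and so the sum is at most $2\sum_{i\in I}M_i\Delta_i$. The graph $G_i$ has total weight $M_i/\alpha$, and its edges are longer than $\Delta_i/2$. Thus $M_i\Delta_i\le2\alpha\langle G_i,d\rangle$, and
$$\langle H,d\rangle\le4\alpha\kappa(1+2\ln r)\,\langle G,d\rangle .$$

It remains to show that $G\le g$. The guarantee of the oracle says exactly that $G_i\le g$ for each $i$. Fix $T$ with $G(T)>0$, and let $\ell$ be the last index in $I$ with $G_\ell(T)>0$. Every edge of $G_\ell$ has weight at least $M_\ell/(\alpha r^2)$, so
$$g(T)\ge G_\ell(T)\ge\frac{\Lambda}{\alpha r^3\Delta_\ell}.$$
For a phase $i=\ell-t$ with $t\ge0$, this gives
$$G_i(T)\le\frac{M_i}{\alpha}\le\frac{\Lambda}{\alpha\Delta_i}\le\frac{2^{-t}\Lambda}{\alpha\Delta_\ell}\le r^32^{-t}g(T).$$
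Therefore
$$\sum_{i\in I}G_i(T)\le g(T)\sum_{t\ge0}\min\{1,r^32^{-t}\}\le\kappa\,g(T).$$
The existence statement is the case $\alpha=1$. ∎

One cannot require $H$ to be a graph. Let $g$ equal 1 on all nonempty proper subsets of an $r$-element set, and let all distances be 1. A graph below $g$ has total weight at most 2, as a random cut shows. A graph above $g$ has total weight at least $r/2$.

## 3 Linear Ordering with Cut Oracles

We now prove Theorem 2. A *tournament* is a family $A=(A_v)_{v\in V}$ of subsets of $V$ such that $v\in A_v$ and, for $u\ne v$, exactly one of $u\in A_v$ and $v\in A_u$ holds. Its cost is $\sum_vf(A_v)$. An ordering gives a tournament of the same cost, namely $A_v=S_{\sigma(v)}$.

### 3.1 Relaxation and Rounding Algorithm

Introduce a literal $(v,u)$ for each ordered pair of distinct elements, with $-(v,u)=(u,v)$. Add two more literals $o$ and $-o$, and put $(v,v)=o$ for every $v$. Let $\Omega$ be the set of literals.

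A *configuration* assigns a unit vector $z_\omega$ to each literal, with $z_{-\omega}=-z_\omega$, so that
$$\operatorname{dist}(\omega,\omega')=\|z_\omega-z_{\omega'}\|^2/4$$
satisfies the triangle inequality. Each $v\in V$ then defines a pseudometric $d_v(a,b)=\operatorname{dist}((v,a),(v,b))$ on $V$. The relaxation is
$$\langle\mathrm{CP}\rangle\qquad\text{Minimize}\quad\sum_{v\in V}\sum_{j=1}^m\ \max_{G\le f_j}\langle G,d_v\rangle\quad\text{over all configurations},$$
where $G$ ranges over graphs on $V_j$.

Given an ordering, set $z_{(v,u)}=z_o$ if $u\in A_v$, and $z_{(v,u)}=-z_o$ otherwise. Then $\langle G,d_v\rangle=G(A_v\cap V_j)\le f_j(A_v\cap V_j)$. Thus the value of $\langle\mathrm{CP}\rangle$ is at most OPT.

The algorithm has three steps.

1. Solve $\langle\mathrm{CP}\rangle$ approximately (Lemma 3).
2. Round the vectors to signs $s(\omega)=-s(-\omega)$ (Lemma 5). Reverse all signs if $s(o)=-1$, and form the tournament $A_v=\{u\mid s(v,u)=1\}$.
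3. Convert the tournament into an ordering (Lemma 4).

### 3.2 Analysis

We state the first step in a form that is used again in Section 5.

**Lemma 3.** *Let $K$ be a compact convex set of polynomial dimension with a polynomial-time separation oracle. Suppose that $K$ contains a ball and is contained in a ball about the origin, both with radii of polynomial bit length. Let $d_1,\dots,d_q$, with $q\le n$, be pseudometrics on $V$ that take values in $[0,3]$ and are given affine functions of $X\in K$. Put*
$$\Phi(X)=\sum_{i,j}\max_{G\le f_j}\langle G,d_i\rangle .$$
*Given $\alpha$-cut oracles for the terms and a rational $\delta\in(0,1]$, one can find in polynomial time a point $X\in K$ for which there exist hypergraphs $H_{ij}\ge f_j$ with*
$$\sum_{i,j}\langle H_{ij},d_i\rangle\le O(\alpha\log^2r)\,\big(\min_K\Phi+\delta\big).$$

*Proof.* For $B=\delta,2\delta,4\delta,\dots$, run the ellipsoid method [16] for a fixed polynomial number of steps. If the current point $X$ is outside $K$, separate it from $K$. Otherwise compute graphs $G_{ij}\le f_j$ by applying Theorem 1 to each pair $f_j,d_i$.

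If $\sum_{i,j}\langle G_{ij},d_i\rangle\le B$, stop and output $X$. If not, this linear inequality separates $X$ from the set $K_B=\{Y\in K\mid\Phi(Y)\le B\}$.

The function $\Phi$ is convex. Each edge of a graph below $f_j$ has weight at most $\max f_j$, so $\Phi\le F$ on $K$ for some $F\ge1$ of polynomial bit length. Let $X^*$ minimize $\Phi$. If $B\ge\Phi(X^*)+\delta$, then
$$K_B\supseteq(1-\delta/F)X^*+(\delta/F)K,$$
and the volume bound of the ellipsoid method forces the run to stop. Hence the algorithm stops with $B\le2(\Phi(X^*)+\delta)$. Theorem 1 supplies the hypergraphs. ∎

The next lemma shows that the third step loses nothing.

**Lemma 4.** *If $f$ is submodular, any tournament can be converted in polynomial time into an ordering of no greater cost.*

*Proof.* Maintain an ordered partition of $V$ into blocks, such that each $A_v$ contains all blocks after that of $v$ and avoids all blocks before it. Initially $V$ is the only block.

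Take a block $B$ with at least two elements. For $p\in B$, define
$$A_v^p=\begin{cases}A_v\cap A_p&v\in B\cap A_p,\\ A_v\cup A_p&v\in B\setminus A_p,\\ A_v&v\notin B.\end{cases}$$
Replace $B$ by the blocks $B\setminus A_p$, $\{p\}$, and $(B\cap A_p)\setminus\{p\}$, in this order. Pairs inside a block keep their orientation, and pairs in different blocks follow the order of the blocks. Thus $A^p$ is a tournament that satisfies the invariant.

For distinct $u,v\in B$ with $u\in A_v$, we have $A_u^v=A_u\cap A_v$ and $A_v^u=A_u\cup A_v$. Hence
$$f(A_u^v)+f(A_v^u)\le f(A_u)+f(A_v).$$
Summing over all pairs in $B$ gives $\sum_{p\in B}[\operatorname{cost}(A^p)-\operatorname{cost}(A)]\le0$. The best pivot therefore does not increase the cost. After fewer than $n$ pivots, all blocks are singletons. ∎

The algorithm never computes the hypergraphs $H_{ij}$, so the rounding must be good for every possible hyperedge. We use the symmetric, weighted form of the Arora–Rao–Vazirani separation theorem [6], due to Agarwal et al. [2].

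**Separation Theorem ([2, 6]).** *There are a constant $c>0$ and a randomized polynomial-time algorithm with the following property. Given a configuration and weights $\mu(\omega)=\mu(-\omega)>0$, it finds $R\subseteq\Omega$ with $\mu(R)\ge c\,\mu(\Omega)$ and $\operatorname{dist}(R,-R)\ge\eta$, where $\eta=c/\sqrt{\log|\Omega|}$.*

**Lemma 5.** *Given a configuration, one can sample in expected polynomial time signs $s(\omega)=-s(-\omega)$ such that, for every nonempty $E\subseteq\Omega$,*
$$\Pr[s\text{ is not constant on }E]\le O(\sqrt{\log n})\operatorname{diam}(E).$$

*Proof.* Start with unit weights, and repeat $k=\lceil2\ln|\Omega|/c\rceil$ times: find a set $R$ by the Separation Theorem, and halve the weights on $R\cup-R$. Each repetition multiplies the total weight by at most $1-c$. A literal whose weight is halved $t$ times therefore satisfies
$$2^{-t}\le|\Omega|e^{-ck}\le e^{-ck/2}.$$
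Thus every literal lies in $R\cup-R$ for at least a $c/2$ fraction of the $k$ sets.

Now proceed in independent rounds. In each round, choose one of the sets $R$ uniformly, choose $\theta$ uniformly from $[0,\eta/2)$, and put $B=\{\omega\mid\operatorname{dist}(\omega,R)\le\theta\}$. The sets $B$ and $-B$ are disjoint. Give the sign $+1$ to the unsigned literals in $B$, and $-1$ to those in $-B$. Stop when all literals have signs.

Call a round *bad* if $B$ or $-B$ splits $E$. By the triangle inequality, a round is bad with probability at most $4\operatorname{diam}(E)/\eta$. Fix $\omega_0\in E$. If no round is bad up to and including the one that signs $\omega_0$, then all of $E$ receives the same sign in that round. The expected number of these rounds is at most $2/c$, and whether a round is reached is independent of its own random choices. The probability in the statement is therefore at most $8\operatorname{diam}(E)/(c\eta)$. ∎

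*Proof of Theorem 2.* If $\mathrm{OPT}=0$, then $f$ vanishes identically, by (3) applied to the suffixes of an optimal ordering. So assume $\mathrm{OPT}\ge1$.

Choose one literal from each opposite pair, and represent a configuration by the off-diagonal entries of their Gram matrix. These matrices form a bounded convex set with a polynomial-time separation oracle. It contains a ball of inverse polynomial radius around the identity matrix. Apply Lemma 3 to the pseudometrics $d_v$, with $\delta=1$.

The set $A_v$ splits a hyperedge $P$ exactly when $s$ is not constant on $\{(v,u)\mid u\in P\}$. This set of literals has diameter $\operatorname{diam}_{d_v}(P)$. By Lemmas 5 and 3,
$$\begin{aligned}\mathbb E\sum_vf(A_v)&\le\sum_{v,j}\mathbb E\,H_{vj}(A_v\cap V_j)\\&\le O(\sqrt{\log n})\sum_{v,j}\langle H_{vj},d_v\rangle\\&\le O(\alpha\log^2r\sqrt{\log n})\,\mathrm{OPT}.\end{aligned}$$
Lemma 4 gives an ordering of no greater cost. Taking the best of several runs gives the bound with high probability. ∎

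## 4 Linear Ordering with Value Oracles

This section proves Theorem 3.

### 4.1 Upper Bound

The following lemma is the sampling algorithm of [24], with the number of samples tied to $n$ rather than $r$.

**Lemma 6.** *A symmetric submodular function $g$ on at most $r\le n$ elements, given by a value oracle, has a randomized polynomial-time $\alpha$-cut oracle with $\alpha=2\max\{1,\sqrt{r/\ln n}\}$.*

*Proof.* Put $\varepsilon=2/\alpha$. Given $D$, choose independent uniform signs $\chi_u$, and define the modular function
$$\xi(T)=\sum_{u\in T}\sum_vD_{uv}(\chi_u-\chi_v).$$
Pairs inside $T$ cancel, so $\xi(T)\le2D(T)$. For an optimal cut $T^*$, we can write $\xi(T^*)=\sum_uc_u\chi_u$ with $\sum_u|c_u|=2D(T^*)$. Let $\mathcal E$ be the event that $\xi(T^*)\ge\varepsilon D(T^*)$.

Let $Q$ be the product distribution in which $\chi_u$ has mean $\varepsilon\operatorname{sign}(c_u)$. Under $Q$, the variable $\xi(T^*)$ has mean $2\varepsilon D(T^*)$ and never exceeds $2D(T^*)$. Hence $Q(\mathcal E)\ge\varepsilon/2$. The Cauchy–Schwarz inequality gives
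$$Q(\mathcal E)^2\le(1+\varepsilon^2)^r\Pr[\mathcal E]\le n\Pr[\mathcal E].$$
So $\mathcal E$ occurs in one of polynomially many samples, except with exponentially small probability.

For each sample with $\xi\ne0$, minimize $g(T)/\xi(T)$ over the sets with $\xi(T)>0$. This is done by binary search and submodular function minimization [16]. When $\mathcal E$ occurs, the minimizer satisfies
$$\frac{g(T)}{D(T)}\le\frac{2g(T)}{\xi(T)}\le\frac{2g(T^*)}{\varepsilon D(T^*)}.$$
Return the best set found. ∎

Substituting this value of $\alpha$, rounded up, in Theorem 2 gives the upper bound of Theorem 3.

### 4.2 Lower Bound

Fix $U\subseteq V$ with $|U|=r$. Consider an algorithm that makes at most $N\ge n$ queries, and put $\beta=\lceil4\sqrt{r\ln N}\rceil$.

For a bijection $\pi:U\to\{1,\dots,r\}$, form a network as follows. Take a path on $r$ auxiliary nodes whose edges have capacity $\beta$, and join each $u\in U$ to node $\pi(u)$ by an edge of capacity 1. Let $f_\pi(S)$ be the minimum capacity of a cut separating $S\cap U$ from $U\setminus S$. It is obtained by partially minimizing a cut function, so it is a single symmetric submodular term on $U$. We compare it with
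$$f_0(S)=\min\{|S\cap U|,|U\setminus S|\}.$$

**Lemma 7.** *For a fixed $S$ and a uniformly random $\pi$, we have $\Pr[f_\pi(S)\ne f_0(S)]\le2N^{-7}$.*

*Proof.* By symmetry assume $s=|S\cap U|\le r/2$. Clearly $f_\pi(S)\le s$. Let each element of $S\cap U$ supply one unit of flow, and let each element of $U\setminus S$ absorb $s/(r-s)\le1$ units. If $a_i$ elements of $S$ are attached to the first $i$ nodes, the $i$-th edge of the path carries
$$\Big|a_i-\frac{(i-a_i)s}{r-s}\Big|\le2\Big|a_i-\frac{is}{r}\Big| .$$
By Hoeffding's inequality for sampling without replacement [17], this exceeds $\beta$ with probability at most $2e^{-\beta^2/(2r)}\le2N^{-8}$. If no edge is overloaded, the flow shows that $f_\pi(S)=s$. ∎

Fix the random choices of the algorithm and run it on $f_0$. Its queries and the suffixes of its output form a list of at most $2N$ sets. With probability at least $1-4N^{-6}\ge15/16$, the function $f_\pi$ agrees with $f_0$ on the whole list. The algorithm then returns the same ordering for $f_\pi$, at a cost of at least
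$$\sum_{s=1}^r\min\{s,r-s\}=\lfloor r^2/4\rfloor .$$
On the other hand, listing $V\setminus U$ first and then $U$ in the order $\pi$ costs at most $\beta r$. The ratio is $\Omega(\sqrt{r/\ln N})$, which completes the proof of Theorem 3.

## 5 Flows and Cuts

### 5.1 Symmetric Terms

*Proof of Theorem 4.* Let $d$ be a pseudometric on $V$ with $\langle D,d\rangle\ge1$, and let $H_j\ge f_j$ be hypergraphs. We first show how to find, from $d$ alone, a set $S$ with
$$\frac{f(S)}{D(S)}\le O(\log n)\sum_j\langle H_j,d\rangle.\tag{5}$$
By Bourgain's embedding theorem [9, 21], one can find in randomized polynomial time a list of nonempty sets $A\subseteq V$ such that, for all $u,v$, the average of $|d(u,A)-d(v,A)|$ over the list is $\Omega(d(u,v)/\log n)$. Put $S_{A,\theta}=\{v\mid d(v,A)\le\theta\}$. Since $d(\cdot,A)$ is 1-Lipschitz,
$$\int_0^\infty f(S_{A,\theta})\,d\theta\le\sum_j\langle H_j,d\rangle .$$
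The average of $\int_0^\infty D(S_{A,\theta})\,d\theta$ over the list is $\Omega(1/\log n)$. So one of the sets $S_{A,\theta}$ satisfies (5).

(a) The bound $\lambda\le\phi$ holds because $\sum_jG_j\le f$. By the duality theorem for concurrent flows and the minimax theorem, the largest achievable $\lambda$ equals
$$\max_{(G_j\le f_j)}\ \min_{\langle D,d\rangle=1}\sum_j\langle G_j,d\rangle=\min_{\langle D,d\rangle=1}\ \sum_j\max_{G_j\le f_j}\langle G_j,d\rangle .$$
For a minimizing $d$, Theorem 1 gives hypergraphs with $\sum_j\langle H_j,d\rangle\le O(\log^2r)\lambda$. Now apply (5).

(b) Scale $D$ to have integer weights, with total $w$. Apply Lemma 3 with $q=1$ to the set $K$ of pseudometrics with $d\le3$ and $\langle D,d\rangle\ge1$. This set contains a ball around the metric with all distances 2. Normalizing the metric of an optimal cut shows that $\min_K\Phi\le\phi$.

By (5), we obtain a cut of ratio $O(\alpha\log^2r\log n)(\phi+\delta)$. Choose $\delta$ so that the additive error is below $1/w$. Every positive ratio is at least $1/w$, so the claim follows, including the case $\phi=0$.

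(c) Let $W$ be the path-width and $\gamma$ the ratio in (b). Starting from $P=V$, divide each piece $P$ of size $p\ge2$ along the set $S$ that (b) returns for the complete demand graph on $P$. Order the elements as the leaves of this recursion.

Some suffix of an optimal ordering bisects $P$, so the optimal ratio is at most $W/\lfloor p^2/4\rfloor\le5W/p^2$. If either part has size $p'$, it follows that $f(S)\le5\gamma W(p-p')/p$. Along any root-to-leaf path, these values sum to at most $5\gamma W(1+\ln n)$. Each suffix of the output is a union of cells of the partition generated by the cuts on one such path. Inequality (3) completes the proof. ∎

### 5.2 Nonsymmetric Terms

Take $d$ in Theorem 1 to be the cut metric of a set $T$. The theorem then gives a graph $G\le g$ with $G(T)\ge g(T)/O(\log^2r)$. For general nonnegative submodular functions, even directed graphs can fall short by a factor $r^{\Omega(1)}$.

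To see this, we use a theorem of Pitassi and Robere [22]. For infinitely many $L$, there are a monotone Boolean function of $L$ variables and a nonzero real matrix $M$ of size $2^{O(L)}$ with the following properties. The rows are labelled by accepted inputs and the columns by rejected inputs. For each $i$, the submatrix formed by the rows with $i$-th bit 1 and the columns with $i$-th bit 0 has rank at most $2^{-\Omega(L)}\operatorname{rank}M$.

Let $T$ be the set of rows and $C$ the set of columns. The function
$$g(S)=\operatorname{rank}M[S\cap T,\,C\setminus S]$$
is nonnegative and submodular on $T\cup C$. Let $S_i$ consist of the rows and columns whose labels have $i$-th bit 1. By monotonicity, every arc from $T$ to $C$ leaves some $S_i$. Hence every directed cut function $G\le g$ satisfies
$$G(T)\le\sum_iG(S_i)\le L\,2^{-\Omega(L)}g(T).$$
This rules out a direct extension of our method. We do not know the best ratio, as a function of $r$, for sums of nonsymmetric terms.
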